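# NEAR-OPTIMAL RESPONSE TIMES FOR QUERIES IN LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

A batch of queries, all available at time zero, is to be answered by the single head of a linear storage device. Each query needs a service time and an uninterrupted scan of an interval, made forward, backward, or in a direction of our choice. The intervals may overlap arbitrarily. Each query is charged its own nondecreasing function of its response time. For every fixed $\varepsilon>0$, we find in deterministic polynomial time an execution order that, on a device faster by a factor $1+\varepsilon$, costs no more than the optimum at the original speed. This gives polynomial-time approximation schemes, with no speedup, for the weighted average response time, for every percentile of the response times, and for the maximum weighted response time. For general cost functions, no finite approximation ratio is possible without speedup unless P = NP.

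*Keywords*: Analysis of algorithms, batched queries, tape scheduling, minimum latency, approximation schemes

## 1. Introduction

Kollias, Manolopoulos and Papadimitriou [12] studied how to order a batch of range queries on a tape or disk so that the head travels as little as possible. Total travel tells us when the device becomes free. A user, however, is concerned with when a particular answer arrives, and storage systems are commonly judged by average response time, by percentiles, or by missed deadlines. We give one algorithm for all these measures.

The problem is the following. The head is at location 0 at time 0 and moves at unit speed. There are $n$ queries. Query $j$ has integer ends $-N\le L_j\le R_j\le N$ and an integer service time $0\le p_j\le N$. It is declared *forward*, *backward*, or *two-way*. To serve it, the head goes from one end to the other in a permitted direction and spends $p_j$ further units of time. Queries are served one at a time, without interruption. An *execution order* lists the queries with their directions, and so determines the time $C_j$ at which query $j$ is completed. We are given nondecreasing functions $f_j$, with rational values computable in polynomial time, and OPT denotes the minimum of $\sum_j f_j(C_j)$.

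Table 1 shows five forward queries with no service times. The order $1,2,3,4,5$ has the least travel, 93, and its average response time is 78. The order $1,3,4,5,2$ travels 101, but its average response time is 47.2.

Table 1. An example

| Query | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $L_j$ | 1 | 2 | 32 | 34 | 36 |
| $R_j$ | 30 | 31 | 33 | 35 | 37 |

Our main result (Theorem 7) is that, for fixed $\varepsilon>0$, an order satisfying
$$\sum_j f_j\!\left(\frac{C_j}{1+\varepsilon}\right)\le \mathrm{OPT}\tag{1}$$
can be found in polynomial time. The left side is the cost of the order on a device that moves and serves $1+\varepsilon$ times faster. The numbers in the input are in binary, and no continuity or growth condition is placed on the $f_j$. The degree of the polynomial is doubly exponential in $1/\varepsilon$, so the algorithm is not a practical one.

Earlier work has concentrated on the average response time. Without service times, the problem is polynomial when all queries are points [1]. Tape scheduling with pairwise disjoint files was studied in [5], and an exact algorithm for it is given in [11]. With overlapping forward and backward queries the problem is minimum-latency dial-a-ride on a line with capacity one, which is NP-hard [7]. Constant-factor approximations for such point-to-point requests are known in general metrics [6], but we know of no earlier approximation scheme on the line.

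Two results are especially close to ours. Sitters [13] gave approximation schemes for the average latency of *point* requests in trees and in the plane. Höhn, Mestre and Wiese [10] obtained guarantee (1) for a single machine with no travel, which is our case $L_j=R_j=0$. Deadlines relaxed by a factor $1+\varepsilon$ have also been studied for point requests in general metrics, with a loss in the objective [4].

We follow Sitters in cutting time into geometrically growing stages, each leading to a problem with a bounded number of routes. We solve that problem with shifted grids and dynamic programming, in the manner of [2,9]. Sitters joins his partial solutions by restarting from the origin. A restart delays some requests by a constant factor, which is acceptable on average but not for arbitrary $f_j$. The new step here is to pass from one partial solution to the next *gradually*. The queries near the origin are divided into balanced classes, and the classes change over one at a time. In between, the head serves a mixture of the two solutions. An Euler tour argument, of the kind that underlies subtour patching [3,8,12], shows that the mixture takes little more time than its ingredients.

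## 2. The algorithm

### A bounded number of routes

We begin with an auxiliary problem. There are at most $k$ *routes*. Route $g$ has a starting point and a finishing point in $[-D,D]$, called its *terminals*, and a time budget $D_g\le D$. Each query has a cost, possibly infinite, for being assigned to each route, and a finite cost for being left out. A *solution* gives each route a sequence of queries with permitted directions, using no query twice. The *duration* of a route is the time needed to leave its starting point, serve its sequence, and reach its finishing point.

**Lemma 1.** *Fix $k$ and $0<\delta\le1$. There is a polynomial-time algorithm that either fails or returns a solution with durations at most $D_g+\delta D$. If some solution respects the budgets $D_g$, the algorithm does not fail, and its solution costs no more than any such solution.*

**Proof.** Let $\sigma^*$ be a cheapest solution within the budgets, if there is one. Leave out every query that is not contained in $[-2D,2D]$ or has $p_j>D$. Round all locations and service times down to multiples of $u=\delta D/(12n+4)$. This changes the duration of any route by at most $(3n+1)u=\delta D/4$. We now take $u$ as the unit, so that all locations and service times are integers of size $O(n)$.

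Let $P=\lceil 40k/\delta\rceil$ and choose $a\in\{1,\dots,P\}$. Put $h_0=1$ and $h_l=P^{a+(l-1)P}$ for $l\ge1$. Let $H$ be least with $h_H>5D$, and choose $\xi\in\{0,\dots,h_H-1\}$. The *grid of level $l$* is $\xi+h_l\mathbb Z$, and its *cells* are the closed intervals between consecutive grid points. The cells form a tree in which each node has at most $P^P$ children. As root we add a node whose children are the one or two cells of level $H$ needed to cover all locations.

The *level* of a query of length $\ell=R_j-L_j$ is the largest $l$ with $Ph_l\le\ell$, or 0 if there is none. If a query of level $l$ lies in a cell of level $l+1$, shrink it to its largest subinterval with ends on the grid of level $l$. This loses at most $2\ell/P$ of its length. Otherwise call it *bad*, shrink it to its left end, and give it level 0. In both cases add twice the lost length to its service time.

Every solution of the shrunken instance can be executed on the unshrunken one in no more time, because the added service time pays for the detours to the true ends. Conversely, shrinking lengthens a route by at most twice the total loss of its queries.

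Suppose that $a$ and then $\xi$ are chosen uniformly at random. A query of level $l$ has $\ell<Ph_{l+1}$, so $\ell\ge h_{l+1}/P$ holds for at most two values of $a$. For each other value it is bad with probability at most $1/P$. Its expected loss is therefore at most $5\ell/P$. The queries served by $\sigma^*$ have total length at most $2kD$. Hence, for some pair $(a,\xi)$, twice their total loss is at most $20kD/P\le\delta D/2$. It now suffices to try all $O(n)$ pairs, solve each shrunken instance exactly with budgets $D_g+3\delta D/4$, and return the cheapest solution found.

In a shrunken instance, let each query of level $l$ *belong* to one cell of level $l+1$ that contains it. A route is a sequence of queries and unit moves, and each unit move belongs to its cell of level 0. A *trip* in a cell $C$ is a maximal run of consecutive items of one route that belong to $C$ or to its descendants.

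A trip begins and ends at a terminal or at an end of $C$. Indeed, an item adjacent to the trip belongs either to a cell whose interior is disjoint from $C$, or to a proper ancestor of $C$, and in the latter case its ends lie on the grid of $C$. Classified by route and endpoints, the trips in $C$ thus have a bounded number of types. A solution within the budgets has $O(n)$ items, and so has $O(n)$ trips in each cell.

A *state* of $C$ specifies the number of trips of each type and their total duration for each route. There are polynomially many states. For each we compute, from the leaves up, the least cost of the queries belonging to $C$ and its descendants. In a cell of level 0 the trips are single moves and there are no queries. For any other node, enumerate:

- a state for each child;
- for each route and each ordered pair of ends of children, the number of the node's own queries that the route serves from the first point to the second;
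- for each route, the total service time of these queries.

These are boundedly many counters of size $O(n)$. The cheapest assignment of the node's own queries with the prescribed counters is found by a dynamic program that takes the queries one by one. We must also test whether these queries and the children's trips can be concatenated into the trips of the given state. This is a search in a graph of polynomial size, whose vertices record the numbers of unused pieces and of unbuilt trips of each type, the type of the current trip, and the current location.

Every combination that passes the test describes actual walks, and every solution within the budgets arises in this way. At the root we ask for one trip per route between its terminals, allowing an empty trip if they coincide. □

### Phases and stages

We return to the original problem. The *size* of query $j$ is $x_j=\max(|L_j|,|R_j|)+p_j$. Every order has $C_j\ge x_j$. Queries of size 0 can be served at time 0, so we assume that there are none. Every order ends by time $5nN$. Fix an optimum order for the analysis.

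Let $m=\max(100,\lceil22/\varepsilon\rceil)$ and $M=8^m$. Define
$$t_{am+c}=2^{a-1}(1+c/m)\qquad(a\ge0,\ 0\le c<m).$$
Then $t_i\le(1+1/m)t_{i-1}$ and $\sum_{i'\le i}t_{i'}\le2mt_i$. *Phase* $i\ge1$ is the time interval $(t_{i-1},t_i]$.

Put $U_b=M^b/2$ for every integer $b$. *Stage* $b\ge1$ consists of the $3m^2$ phases in $(U_{b-1},U_b]$. The last stage $B$ is the first with $U_B\ge5nN$, and its last phase is denoted $I$. The *switching times* of stage $b$ are
$$\tau_{b,s}=2^{s-m}U_b\qquad(s=1,\dots,m).$$
They are phase boundaries and, over all $b$ and $s$, distinct powers of two. We also put $u_b=U_{b-1}/(5mM)$ and $E_b=6U_b/\sqrt M$. Since $E_b=3\cdot2^{-m/2}\tau_{b,1}$ and $m\ge100$,
$$2U_{b-1}\le E_b\le\tau_{b,1}/m^5.\tag{2}$$

We charge $\Delta_{ji}$ if query $j$ is still unserved after phase $i$, where
$$\Delta_{ji}=f_j(t_i)-f_j(t_{i-1})\quad(1\le i<I),\qquad \Delta_{jI}=\Omega:=1+\sum_{j'}\bigl(f_{j'}(t_I)-f_{j'}(t_0)\bigr).$$
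A query served in phase $i\le I$ is charged $f_j(t_{i-1})-f_j(t_0)$ in all. The total charge $Z$ of the optimum order therefore satisfies
$$Z\le\mathrm{OPT}-\sum_jf_j(t_0),\qquad Z<\Omega.\tag{3}$$

### Outlines and plans

An *outline* $K_b$ of stage $b$ consists of the following data.

1. A radius $\rho_b\in[U_{b-1},2U_{b-1}]$, equal to $U_{b-1}$ or to the size of a query. We write $J_b=[-\rho_b,\rho_b]$. Query $j$ is *inner* in stage $b$ if $x_j\le\rho_b$, and *outer* otherwise.
2. *Checkpoints* $(y_0,\theta_0),\dots,(y_r,\theta_r)$, with $0\le r\le5M$. Each location $y_g$ is 0 or an end of a query, and $|y_g|\le U_b$. The times $\theta_g$ are nondecreasing multiples of $u_b$ in $[0,U_b]$. *Segment* $g$ leads from $y_{g-1}$ to $y_g$.
3. For each segment $g$, a phase $i(g)$ of the stage, nondecreasing in $g$, with $\theta_g\le t_{i(g)}$. Each segment is also labelled *inner* or *outer*. Both ends of an inner segment must lie in $J_b$.
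4. A pointer $\omega_b$, which is a phase of a later stage or $\infty$.

Phase $i$ is a *home phase* if one of its segments ends within distance $t_i/m^2$ of 0. By (2),
$$\text{if } t_i>\tau_{b,1}\text{ and a segment of phase } i \text{ ends in } J_b,\text{ then } i \text{ is a home phase.}\tag{4}$$

The outlines $K_1,\dots,K_B$ are *consistent* if $K_1$ starts at $(0,0)$, if $\omega_B=\infty$, and if the following hold for $b<B$:

- The first location of $K_{b+1}$ is the last location of $K_b$.
- The first time of $K_{b+1}$ is at least the last time of $K_b$ minus $u_{b+1}$.
- The pointer $\omega_b$ is the first home phase of $K_{b+1}$, or equals $\omega_{b+1}$ if $K_{b+1}$ has none.

Let $e(b,s)$ be the first home phase $i$ with $t_i>\tau_{b,s}$, or $\infty$ if there is none. Because of the pointer, $e(b,s)$ can be read from $K_b$ alone.

For $1\le b\le B$ define
$$\Lambda_b(j,i)=\begin{cases}1&\text{if } j \text{ is outer in stage } b,\\ |\{s:e(b,s)\le i\}|/m&\text{otherwise,}\end{cases}$$
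and let $\Lambda_0=1$ and $\Lambda_{B+1}=0$. If $\Lambda_{b+1}(j,i)>0$ then $\Lambda_b(j,i)=1$, because $\rho_b\le\rho_{b+1}$ and $e(b,s)\le e(b+1,s')$ for all $s,s'$. Thus the weights $W_b=\Lambda_b-\Lambda_{b+1}$, for $0\le b\le B$, are nonnegative and sum to 1. They divide each charge among $B+1$ subproblems.

*Subproblem $b$* is an instance of the problem of Lemma 1. Its routes are:

- if $b\ge1$, a *past route* from 0 to 0 with budget $2U_{b-1}$, open only to the queries that are inner in stage $b$;
- if $b\ge1$, all segments of $K_b$;
- if $b<B$, the inner segments of $K_{b+1}$.

Segment $g$ of a stage $b'$ has budget $\theta_g-\theta_{g-1}+u_{b'}$. It is open only to the inner queries or only to the outer queries of stage $b'$, according to its label. We call a solution $\sigma$ a *plan*. A query assigned to a segment counts as served in that segment's phase, and a query assigned to the past route counts as served before phase 1. The cost of the plan is
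$$c_b(\sigma)=\sum_{j,i}W_b(j,i)\,\Delta_{ji}\,[\sigma\text{ has not served } j \text{ by the end of phase } i].$$
This cost has the form required by Lemma 1, and the subproblem depends only on $K_b$ and $K_{b+1}$.

The *allowance* of segment $g$ of stage $b$ is $\theta_g-\theta_{g-1}+2u_b$. The allowances of the first $g$ segments of the stage sum to at most $\theta_g-\theta_0+2U_{b-1}/m$.

**Lemma 2.** *In polynomial time we can find consistent outlines and plans $\sigma_0,\dots,\sigma_B$ with $\sum_bc_b(\sigma_b)\le Z$. In these plans every segment lasts at most its allowance, and the past route of $\sigma_b$ lasts at most $3U_{b-1}$.*

**Proof.** There are $O(\log(nN))$ stages, each with polynomially many outlines. For every possible subproblem $b$, apply Lemma 1 with $k=10M+1$, $D=2U_{b+1}$ and $\delta=1/(10mM^3)$. Then $\delta D=u_b\le u_{b+1}$, which gives the bounds on durations. Both consistency and the subproblems involve only neighbouring outlines. A shortest path computation therefore finds consistent outlines that minimize the sum of the returned costs, a failure counting as $\infty$. It remains to exhibit consistent outlines that have plans within the budgets and of total cost at most $Z$.

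List the queries that the optimum order completes in stage $b$. For consecutive queries $j,j'$ of this list, $|x_j-x_{j'}|$ is at most the time from the start of $j$ to the completion of $j'$. These differences sum to at most $2U_b$. By averaging over $[U_{b-1},2U_{b-1}]$, there is a radius for which the list changes between inner and outer at most $2M$ times. We may lower this radius to a permitted value without changing the set of inner queries.

Cut the list at these changes and between phases. In each phase, also cut it after a query whose completion point is nearest to 0. This gives at most $2M+6m^2$ blocks. Each block yields two segments of its phase: an outer segment without queries for the approach to the block, and a segment for the block itself, labelled like its queries. There are at most $5M$ segments. Round the true times of the checkpoints down to multiples of $u_b$ and set the pointers as required. The resulting outlines are consistent.

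Let $\sigma_b^*$ fill its segments as the optimum order does. On its past route it serves the queries completed by time $U_{b-1}$, all of which are inner in stage $b$, and returns to 0. This plan respects the budgets.

Suppose that the optimum completes $j$ in a phase $i'\le i$, but $\sigma_b^*$ has not served $j$ by the end of phase $i$. Then $b<B$, and there are two possibilities. The first is that $j$ is outer in stage $b+1$. The second is that $j$ is inner in stage $b+1$ and $t_{i'}>U_{b+1}$. In the second case some segment of phase $i'$ ends in $J_{b+1}$, so $i'$ is a home phase by (4), and $e(b+1,s)\le i$ for all $s$. In both cases $\Lambda_{b+1}(j,i)=1$, and so $W_b(j,i)=0$.

Hence $\sigma_b^*$ pays its share $W_b(j,i)\Delta_{ji}$ only of charges that the optimum also pays. Since the weights sum to 1, we have $\sum_bc_b(\sigma_b^*)\le Z$. □

### Mixing two plans

Fix the outlines and plans of Lemma 2, and consider a stage $b$. Its inner segments have been filled twice, by the *old* plan $\sigma_{b-1}$ and by the *new* plan $\sigma_b$. The two plans may disagree completely about which inner queries have already been served.

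The *profile* of an inner query $j$ with a chosen direction is a triple $(F^+,F^-,F^0)$ of functions on $J_b$. If the direction is forward, $F^+$ is the indicator of $[L_j,R_j]$ and $F^-=0$. If it is backward, these roles are exchanged. In both cases $F^0$ is the indicator of $[0,p_j]$. The profile $\varphi(A)$ of a set $A$ of such queries is the sum of their profiles. We regard it as a single function on three copies of $J_b$, a space of measure $6\rho_b$. Thus $\|\varphi(A)\|_1$ is the time spent in serving $A$, excluding moves between queries.

A *lot* is the set of inner queries, with their directions, that one of the two plans serves in one phase of stage $b$. The queries on the past route of $\sigma_b$ form one more lot.

**Lemma 3.** *The inner queries of stage $b$ can be divided in polynomial time into classes $1,\dots,m$ so that, for every lot $A$ and every $s$, the part $A_s$ of $A$ in class $s$ satisfies*
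$$\|\varphi(A_s)-\varphi(A)/m\|_1\le E_b.$$

**Proof.** Give each query an independent, uniformly random class. The profile of a single query takes only the values 0 and 1. Adding variances pointwise gives
$$\mathbb E\sum_{A}\sum_s\|\varphi(A_s)-\varphi(A)/m\|_2^2\le\sum_A\|\varphi(A)\|_1\le 2\Bigl(U_b+\frac{2U_{b-1}}m\Bigr)+3U_{b-1}\le3U_b.$$
The method of conditional expectations finds classes for which the double sum is at most $3U_b$. By the Cauchy–Schwarz inequality, each of the norms in the statement is then at most $\sqrt{6\rho_b\cdot3U_b}\le E_b$. □

Now take a phase of stage $b$ that has an inner segment. For $x\in J_b$, let $\nu(x)$ be the number of its inner segments with $y_{g-1}<x<y_g$, minus the number with $y_g<x<y_{g-1}$. For a triple $\varphi=(F^+,F^-,F^0)$ put
$$\Psi(\varphi)=\|\varphi\|_1+\int_{J_b}|\nu-F^++F^-|.$$
The function $\Psi$ is convex, and $|\Psi(\varphi)-\Psi(\varphi')|\le2\|\varphi-\varphi'\|_1$.

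**Lemma 4.** *Let $A$ be a set of inner queries with permitted directions.*

(a) *If the inner segments of the phase serve exactly $A$, their total duration is at least $\Psi(\varphi(A))$.*

(b) *For any $A$, we can construct a walk from the first checkpoint of the phase to the last that executes each outer segment of the phase as $\sigma_b$ does, serves $A$, and visits 0 while no query is in progress. Outside the outer segments it takes time $\Psi(\varphi(A))+4\rho_b$.*

**Proof.** In (a), the moves between queries must make a net number $\nu(x)-F^+(x)+F^-(x)$ of rightward crossings of almost every $x\in J_b$. The bound follows.

For (b), form a directed multigraph whose vertices are the points $0$ and $\pm\rho_b$, the ends of the queries of $A$, and the locations of the checkpoints of the phase. Each outer segment is an arc, and so is each query of $A$. Across each gap between consecutive vertices in $J_b$, add $|\nu-F^++F^-|$ moves, directed rightward if $\nu-F^++F^-$ is positive and leftward otherwise. Across each such gap also add one move in each direction.

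The arcs other than the outer segments have net flow $\nu$ across every gap of $J_b$. They therefore contribute to each vertex the same difference of outdegree and indegree as the inner segments do. So the whole graph has the degree differences of a walk from the first checkpoint to the last. It is also connected: the vertices in $J_b$ are joined by the added moves, and every maximal run of outer segments meets an inner segment. An Euler trail is the required walk. □

### The final walk

Let $s_b(j)$ denote the class of an inner query $j$ of stage $b$. We build one walk, phase by phase. Phase $i$ of stage $b$ is treated as follows.

- If $t_i\le\tau_{b,1}$, or if the phase has no inner segment, execute its segments in order. Take the inner ones from $\sigma_{b-1}$ and the outer ones from $\sigma_b$.
- Otherwise the phase is *mixed*. Apply Lemma 4(b) to the set consisting of the queries $j$ in the old lot of the phase with $t_i\le\tau_{b,s_b(j)}$ and the queries $j$ in the new lot with $t_i>\tau_{b,s_b(j)}$.

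A class that changes over to the new plan must also make up the work that this plan did earlier. The *catch-up tour* $(b,s)$ serves the inner queries of class $s$ that $\sigma_b$ serves on its past route or in phases with $t_i\le\tau_{b,s}$. It starts at 0, sweeps $J_b$, and returns to 0. On first reaching the starting end of one of its queries, it serves the query and comes back to that end.

We insert this tour into phase $e(b,s)$, and omit it if $e(b,s)=\infty$. A mixed phase already visits 0. In any other home phase $i$ we add one detour to 0, of length at most $2t_i/m^2$.

**Lemma 5.** *However the classes of each stage are numbered, the walk finishes the work of phase $i$ by time $(1+\varepsilon)t_{i-1}$.*

**Proof.** We add up four contributions from phases $1,\dots,i$.

*Allowances.* The differences $\theta_g-\theta_{g-1}$ telescope, with a loss of at most $u_b$ on entering stage $b$. The last segment concerned has $\theta_g\le t_i$. Each stage $b$ that has begun adds at most $u_b+2U_{b-1}/m\le3U_{b-1}/m$, and has $U_{b-1}<t_i$. Hence the allowances total at most $t_i+4t_i/m$.

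*Mixed phases.* Suppose that a mixed phase of stage $b$ takes $r$ classes from the new lot $A'$ and the others from the old lot $A$. By Lemma 3, the profile that it serves is within $mE_b$, in the norm $\|\cdot\|_1$, of
$$\frac rm\,\varphi(A')+\Bigl(1-\frac rm\Bigr)\varphi(A).$$
By Lemma 4(a) and convexity, the value of $\Psi$ at this combination is at most the total allowance of the inner segments of the phase. By Lemma 4(b), the phase exceeds its allowances by at most $2mE_b+4\rho_b\le3mE_b$. A stage has at most $m^2$ mixed phases, so by (2) their total excess is at most $\tau_{b,1}/m$. Only stages with $\tau_{b,1}<t_i$ contribute, and the sum is at most $2t_i/m$.

*Catch-up tours.* Write $\tau=\tau_{b,s}$. Tour $(b,s)$ draws on at most $3m^2+1$ lots. Their profiles have total norm at most $\tau+2U_{b-1}/m+3U_{b-1}\le2\tau$. By Lemma 3 and (2), the tour lasts at most
$$2\Bigl(\frac{2\tau}m+(3m^2+1)E_b\Bigr)+4\rho_b\le\frac{5\tau}m.$$
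The switching times of the tours made by the end of phase $i$ are distinct powers of two below $t_i$. These tours therefore take at most $10t_i/m$.

*Detours to 0.* These take at most $\sum_{i'\le i}2t_{i'}/m^2\le4t_i/m$.

The total is at most $(1+20/m)t_i\le(1+22/m)t_{i-1}\le(1+\varepsilon)t_{i-1}$. □

We charge the walk $\Delta_{ji}$ whenever it has not served $j$ in the work of phases $1,\dots,i$.

**Lemma 6.** *In polynomial time, the classes of each stage can be renumbered so that the total charge of the walk is at most $Z$.*

**Proof.** For $1\le b\le B$, let $X_b(j,i)=1$ if $j$ is outer in stage $b$ or $e(b,s_b(j))\le i$, and let $X_b(j,i)=0$ otherwise. Put $X_0=1$ and $X_{B+1}=0$. As with $\Lambda_b$, we have $X_b\ge X_{b+1}$. So for each pair $(j,i)$ there is exactly one $b$ with $X_b(j,i)=1$ and $X_{b+1}(j,i)=0$.

We claim that if, for this $b$, the plan $\sigma_b$ has served $j$ by the end of phase $i$, then so has the walk. There are three cases.

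1. The plan serves $j$ in an outer segment of stage $b$. Then the walk executes this segment in the same phase.
2. The plan serves $j$ on its past route, or in an inner segment of a phase $i'\le i$ of stage $b$. Put $s=s_b(j)$. If $j$ is on the past route or $t_{i'}\le\tau_{b,s}$, then $j$ is on catch-up tour $(b,s)$. This tour has been made, since $X_b(j,i)=1$. Otherwise $j$ is served in the mixed phase $i'$.
3. The plan serves $j$ in an inner segment of a phase $i'\le i$ of stage $b+1$. Put $s=s_{b+1}(j)$. If $t_{i'}>\tau_{b+1,s}$, then $i'$ is a home phase by (4). This gives $e(b+1,s)\le i$, contrary to $X_{b+1}(j,i)=0$. Hence $t_{i'}\le\tau_{b+1,s}$, and the walk serves $j$ in phase $i'$, where $\sigma_b$ is the old plan.

By the claim, the total charge is at most
$$\sum_{b=0}^B\sum_{j,i}\bigl(X_b(j,i)-X_{b+1}(j,i)\bigr)\,\Delta_{ji}\,[\sigma_b\text{ has not served } j\text{ by the end of phase } i].\tag{5}$$
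Apply a uniformly random cyclic shift to the class numbers of each stage. Then $\mathbb E X_b=\Lambda_b$, so the expectation of (5) is $\sum_bc_b(\sigma_b)\le Z$. Expression (5) is linear in the $X_b$, and each $X_b$ depends only on the shift of stage $b$. We can therefore minimize (5) by trying the $m$ shifts of each stage separately. □

Since $Z<\Omega$, the walk serves every query. List the queries in the order in which the walk first serves them, with the directions it uses. Dropping repeated services and unnecessary moves delays no query. If $j$ is first served in phase $i$, Lemma 5 gives $f_j(C_j/(1+\varepsilon))\le f_j(t_{i-1})$. Summing over $j$ and using Lemma 6 and (3), we obtain
$$\sum_jf_j\!\left(\frac{C_j}{1+\varepsilon}\right)\le Z+\sum_jf_j(t_0)\le\mathrm{OPT}.$$
This proves the main result.

**Theorem 7.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following property. Given a batch of forward, backward and two-way queries for one head, with service times and with nondecreasing, polynomial-time computable cost functions $f_j$, it finds an execution order with $\sum_jf_j(C_j/(1+\varepsilon))\le\mathrm{OPT}$.*

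**Corollary 8.** *In the same model, with no speedup, each of the following objectives has a polynomial-time approximation scheme. The weights $w_j$ are nonnegative integers.*

(a) *$\sum_jw_jC_j^{\,r}$, for any fixed integer $r\ge1$;*

(b) *the $r$th smallest response time, where $r$ is part of the input;*

(c) *$\max_jw_jC_j$.*

**Proof.** For (a), take $f_j(t)=w_jt^r$. The ratio obtained is $(1+\varepsilon)^r$.

For (b), let $\theta\ge0$ be an integer, and let $f_j(t)$ be 1 if $t>\theta$ and 0 otherwise. Call $\theta$ successful if the order returned completes at least $r$ queries by time $(1+\varepsilon)\theta$. Every $\theta$ that is at least the optimum is successful. Binary search finds a successful $\theta$ such that $\theta=0$ or $\theta-1$ is unsuccessful. This $\theta$ is at most the optimum, which is an integer.

For (c), argue in the same way with $f_j(t)=1$ if $w_jt>\theta$ and $f_j(t)=0$ otherwise. □

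For general costs the speedup cannot be removed, even for the forward queries of [12].

**Theorem 9.** *It is NP-complete to decide whether a batch of forward queries with no service times can meet given deadlines. Hence, unless P = NP, no polynomial-time algorithm approximates $\sum_jf_j(C_j)$ within any finite ratio for all nondecreasing $f_j\ge0$.*

**Proof.** Membership in NP is clear. We reduce from Partition. Let $a_1,\dots,a_r$ be positive integers with sum $2A$. Put $y_1=7A+2$, $y_{j+1}=y_j+3a_j$, and $Y=y_{r+1}+1$. There is a *far* query $[Y-1,Y]$ with deadline $Y+2A$. All other queries have deadline $2Y+7A+1$. They are two copies of $[0,A+1]$ and, for each $j$, the pair $[y_j,y_j+2a_j]$, $[y_j+a_j,y_j+3a_j]$. Write $a(S)=\sum_{j\in S}a_j$.

Suppose that $a(S)=A$. Moving out to the right, serve one copy of $[0,A+1]$, both queries of each pair in $S$, one query of every other pair, and the far query. This takes time $Y+2A$. Return to 0, serving the remaining queries of the pairs on the way, in time $Y+4A$. Then serve the second copy. All deadlines are met.

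Conversely, suppose that an order meets all deadlines. Before it completes the far query, it moves left by at most $A$ in total. A point crossed twice to the right must be crossed to the left in between. Hence a copy of $[0,A+1]$ is still unserved when the far query is completed. For the same reason, the set $S$ of pairs finished before the far query has $a(S)\le A$, and the far query is completed no earlier than $Y+2a(S)$.

The head must then return to 0, which it reaches no earlier than time $2Y$. Since $y_1>7A+1$, it must finish all pairs before doing so. Each pair $j\notin S$ adds at least $4a_j$ to the return journey. The last completion time is thus at least
$$2Y+2a(S)+4\bigl(2A-a(S)\bigr)+A+1.$$
The common deadline forces $a(S)\ge A$, and so $a(S)=A$.

For the second statement, let $f_j$ be 0 up to the deadline of query $j$ and 1 afterwards. Then $\mathrm{OPT}=0$ exactly when all deadlines can be met. □

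We leave two questions open. The first is whether Theorem 7 holds with a running time whose exponent does not depend on $\varepsilon$. The second is what can be achieved, with a small speedup, when queries arrive over time and each response time is measured from the arrival of the query.
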